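# How Tight Can Dual Decomposition Be for Multiple Sequence Alignment?

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex approach to Multiple Sequence Alignment (MSA) gives each sequence its own subproblem and couples the subproblems through features of the consensus. We determine how tight such a relaxation can be in the worst case, for unit-cost star alignment of binary sequences of length at most $L$. With $m$ arbitrary real features, fixed before the input is seen, the smallest possible integrality gap is

$$\exp\left(\Theta\left(\frac{\log L\,\log\log L}{\sqrt{\log L\,\log\log L}+\log\log m}\right)\right),$$

provided that $m\ge L^4$ and $\log\log m\le(\log L)^{1-\eta}$ for a fixed $\eta\in(0,1/2)$. The upper bound concerns the value of the relaxation, not the time needed to solve it. We also show that the usual way of tightening a relaxation is far from optimal. Enforcing agreement of the marginals on every set of $r$ consensus positions leaves a gap of at least $L^{1/2-o(1)}$ when $r=L^{o(1)}$, and a polynomial gap even when $r$ is a small power of $L$.

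## 1 Introduction

The *Star Alignment* formulation of MSA asks for a consensus with minimum total edit distance to $N$ given sequences. It is NP-hard [4], while the best input sequence is a 2-approximation [6]. Integer programs for it appear in [2, 7]. Yen et al. [15] introduced a convex relaxation based on atomic norms, and Zhang, Yen, Ravikumar and Dhillon [16] made it scalable by entropy-regularized dual decomposition. Their analysis bounds the number of iterations needed to approach the value of the relaxation. It does not compare that value with the cost of an optimal alignment.

The method of [16] scales because each sequence is aligned separately. The alignments interact only through the marginals of adjacent consensus letters. One could hope to keep this architecture and tighten the relaxation, either with marginals of larger clusters, as in MAP inference [14], or with entirely different features. In this paper we prove two results about such improvements. Both concern binary sequences, unit costs and one sequence per subproblem.

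First, suppose the subproblems must agree on the marginals of all sets of $r$ positions, contiguous or not. For large $L$, the integrality gap is still at least

$$\sqrt L\cdot 2^{-3\sqrt{\log L\,\log(3r)}}. \tag{1}$$

This is at least $L^{1/5}$ when $3r\le L^{1/100}$. All clusters are present at once, so the bound also covers clusters selected after seeing the input.

Second, we determine the best gap $\gamma(L,m)$ over all fixed sets of $m$ features, up to a constant factor in its logarithm and in the range stated in the abstract. With $L^4$ features it is $\exp(\Theta(\sqrt{\log L\log\log L}))$. It stays at that scale until $\log\log m$ exceeds the order of $\sqrt{\log L\log\log L}$, and then it decreases.

The closest earlier results concern embeddings of edit distance into $\ell_1$. Ostrovsky and Rabani [13] achieved distortion $\exp(O(\sqrt{\log L\log\log L}))$. Khot and Naor [8] proved lower bounds by Fourier analysis of noisy shifts, and a recent preprint of OpenAI [12] matches the bound of [13]. These lower bounds do not apply to our problem, because features need not form an embedding and the multipliers depend on the instance. Indeed, with enough features the gap falls below the optimal $\ell_1$ distortion.

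Section 5 adapts from [12] the recursive words with prime periods, together with the observation that a few distinct prime denominators cannot cancel. We add a random perturbation under which every Fourier coefficient of the relevant difference is zero or exponentially small. This permits a spectral dimension argument in the spirit of [5]. The upper bound combines [13] with the tree estimator and precision sampling of Andoni, Krauthgamer and Onak [1], who proved a related tradeoff for query complexity, and with the pruning idea of [3]. The proof of (1) uses Markov's polynomial inequality, as in [11].

## 2 Multiple Sequence Alignment

Let $\mathcal Z_L$ be the set of binary strings of length at most $L$. We write $\mathrm{ed}$ for edit distance with unit-cost insertions, deletions and substitutions, and $\mathrm{LCS}$ for the length of a longest common subsequence. For $x_1,\dots,x_N\in\mathcal Z_L$, define

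$$\mathrm{OPT}=\min_{z\in\mathcal Z_L}\sum_{n=1}^N \mathrm{ed}(x_n,z).$$

For two sequences $x,y$ we have $\mathrm{OPT}=\mathrm{ed}(x,y)$. Throughout, $L$ is sufficiently large, $\log$ has base 2, and

$$\Lambda=\log L,\qquad H=\log L\,\log\log L.$$

Our examples are built over larger alphabets and converted by the delimiter code used in [12]. Encode a letter $(a_1,\dots,a_d)\in\{0,1\}^d$ as the block $110a_10\cdots a_d0$ of width $b=2d+3$. Let $\overline u$ denote the encoding of a word $u$.

**Lemma 1 (Binary Code).** *For words $u,v$ of the same length $T$,*

$$\tfrac12\mathrm{ed}(u,v)\le T-\mathrm{LCS}(u,v)\le \mathrm{ed}(\overline u,\overline v)\le b\,\mathrm{ed}(u,v).$$

*Proof.* The outer inequalities are immediate. For the middle one, each edit damages at most one block of $\overline u$. The pattern $11$ occurs only at the start of a block, so an undamaged block becomes a block of $\overline v$. The undamaged blocks thus give a common subsequence. □

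## 3 Convex Relaxation

Fix a *feature map* $\Phi:\mathcal Z_L\to\mathbb R^m$. Subproblem $n$ chooses a distribution $\mu_n$ on $\mathcal Z_L$, and the feature means must agree:

$$\mathrm{val}_\Phi=\min\Big\{\sum_n \mathbb E_{z\sim\mu_n}\mathrm{ed}(x_n,z)\ :\ \mathbb E_{\mu_1}\Phi=\dots=\mathbb E_{\mu_N}\Phi\Big\}. \tag{2}$$

Linear programming duality gives the dual decomposition

$$\mathrm{val}_\Phi=\max_{Y_1+\dots+Y_N=0}\ \sum_n\min_{z\in\mathcal Z_L}\big[\mathrm{ed}(x_n,z)+\langle Y_n,\Phi(z)\rangle\big]. \tag{3}$$

The *integrality gap* $\gamma(\Phi)$ is the supremum of $\mathrm{OPT}/\mathrm{val}_\Phi$ over all instances with $\mathrm{OPT}>0$. Let $\gamma(L,m)$ be the infimum of $\gamma(\Phi)$ over maps with $m$ features. Adding features can only increase (2), so our lower bounds also cover adaptive selection from a fixed dictionary of $m$ features.

Let $\Phi_r$ consist of the indicators of all assignments to at most $r$ of the $L$ positions. Positions beyond the end of $z$ hold a blank.

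**Lemma 2 (Atomic-Norm Relaxation).** *The convex program (5) of [16], with length bound $L$ excluding the end markers, has value at most $\mathrm{val}_{\Phi_2}$.*

*Proof.* That program minimizes alignment cost over $W\in \mathrm{Conv}(\mathcal A)\cap \mathrm{Conv}(\mathcal P)$. Here $\mathcal A$ consists of tuples of alignment paths, and $\mathcal P$ consists of the 0/1 vectors supported on transitions consistent with a single consensus.

Given a solution of (2), let $W^{(n)}$ be the expected incidence vector of an optimal alignment of $x_n$ with $z\sim\mu_n$. Then $W\in\mathrm{Conv}(\mathcal A)$ has the same cost. Whether a transition $t$ is consistent with $z$ depends on at most two positions. Its probability $\pi_t$ is therefore the same under every $\mu_n$, and $W[t]\le\pi_t$. Draw $z\sim\mu_1$ and keep each consistent transition with probability $W[t]/\pi_t$. The result lies in $\mathcal P$ and has mean $W$. □

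Both lower bounds use the next two lemmas.

**Lemma 3 (Bounded Certificate).** *Consider an instance of two sequences $x,y$ of length $\ell\le L$. There is an affine function $f$ of $\Phi$, with $|f|\le\ell$ on $\{0,1\}^\ell$, such that all random strings $X,X'\in\mathcal Z_L$ satisfy*

$$\mathrm{val}_\Phi\le \mathbb E\,\mathrm{ed}(x,X)+\mathbb E\,\mathrm{ed}(y,X')+\mathbb Ef(X)-\mathbb Ef(X').$$

*Proof.* Let $(Y,-Y)$ be optimal in (3), let $a$ be the value of the first subproblem, and put $f=\langle Y,\Phi\rangle-a$. For all $z$,

$$-\mathrm{ed}(x,z)\le f(z)\le \mathrm{ed}(y,z)-\mathrm{val}_\Phi.$$

Both claims follow, since $\mathrm{val}_\Phi\ge0$. □

Write $\mathbf e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$. The following kernel is classical.

**Lemma 4 (Band-Limited Shift).** *For every $S\ge2$ there is a distribution $\mathcal D_S$ on $\mathbb Z$ with $\mathbb E|s|\le S/2$, such that $\kappa(\theta)=\mathbb E\,\mathbf e(s\theta)$ vanishes whenever $\|\theta\|\ge1/S$.*

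*Proof.* On $\mathbb R/\mathbb Z$, let $\phi(\theta)=\sqrt{2S}\cos(\pi S\theta)$ for $|\theta|\le1/(2S)$, and let $\phi=0$ elsewhere. Put $\Pr[s]=|\hat\phi(s)|^2$. By Parseval's identity these numbers sum to 1, and $\mathbb Es^2=\int(\phi')^2/(4\pi^2)=S^2/4$. Finally, $\kappa(\theta)=\int\phi(u)\phi(u+\theta)\,du$. □

## 4 Lower Bound for Marginal Features

The hard instance consists of two distant shifts of one sparse periodic sequence. We first show that a bounded polynomial of low degree depends only weakly on the location of a single 1.

**Lemma 5.** *Let $F$ be a complex multilinear polynomial of degree at most $r$ with $|F|\le1$ on $\{0,1\}^p$. Identify points of the cube with subsets of $\mathbb Z_p$. If $|\omega_a|\le1$ and $\sum_a\omega_a=0$, then $|\sum_a\omega_aF(\{a\})|\le8r^2$.*

*Proof.* The sum equals $\sum_a\omega_a\,\partial_aF(0)$. For $v\in[0,1]^p$, the polynomial $t\mapsto F(tv)$ is bounded by 1 on $[0,1]$. Markov's inequality bounds the derivative of such a degree-$r$ polynomial by $2r^2$; the complex case follows by rotating and taking real parts. Hence $|\sum_av_a\partial_aF(0)|\le2r^2$. Apply this to the positive and negative parts of $\mathrm{Re}\,\omega$ and $\mathrm{Im}\,\omega$. □

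**Theorem 1 (Marginal Features).** *For all sufficiently large $L$ and all $r\ge1$,*

$$\gamma(\Phi_r)\ge\sqrt L\cdot2^{-3\sqrt{\log L\,\log(3r)}}.$$

*Proof.* Put $w=\sqrt{\Lambda\log(3r)}\ge\sqrt\Lambda$. We may assume $w<\Lambda/6$, as otherwise the bound is at most 1. Let $p=\lceil2^w\rceil$. By the prime number theorem, $[p,2p]$ contains more than $\Lambda$ primes $p_1<p_2<\cdots$. Define

$$Q=p_1\cdots p_J,\qquad T=2pQ,\qquad b=2J+3,$$

where $J$ is the largest integer with $bT\le L$. Then $1\le J\le\Lambda/w$ and $T>L/(2p(b+2))$.

**The instance.** For sets $A_j\subseteq\mathbb Z_{p_j}$, let $u(A_1,\dots,A_J)$ be the word of length $T$ over $\{0,1\}^J$ whose $i$-th letter has $j$-th bit equal to 1 exactly when $i\bmod p_j\in A_j$. For $s\in\mathbb Z$ put $u_s=u(\{s\},\dots,\{s\})$. These words are windows of one infinite sequence, so $\mathrm{ed}(u_s,u_{s'})\le2|s-s'|$. Take $\tau=\lfloor Q/2\rfloor$, $x=\overline{u_0}$ and $y=\overline{u_\tau}$.

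Suppose $\mathrm{ed}(u_0,u_\tau)<\tau$. Split $u_0$ into $Q$ windows of length $2p$. One of them is unedited and appears in $u_\tau$ at an offset $o$ with $|o|<\tau$. This window contains a 1 in each of the $J$ coordinates, so $o\equiv\tau\pmod{p_j}$ for every $j$. Thus $o\equiv\tau\pmod Q$, which is impossible. By Lemma 1,

$$\mathrm{OPT}\ge\tau/2\ge T/(12p). \tag{4}$$

**Fourier coefficients.** Let $f$ be the certificate of Lemma 3. Every position of $\overline{u(A_1,\dots,A_J)}$ is either constant or one of the bits $\mathbb I(a\in A_j)$. On these strings, $f$ is therefore a multilinear polynomial of degree at most $r$ in those bits. It is bounded by $bT$ for all choices of the sets, including dense ones.

Expand $\varphi(s)=f(\overline{u_s})$ as $\sum_\theta\hat\varphi(\theta)\mathbf e(s\theta)$, over $\theta\in Q^{-1}\mathbb Z/\mathbb Z$. Suppose $\theta$ has reduced denominator $d=\prod_{j\in I}p_j$. By the Chinese remainder theorem, $\hat\varphi(\theta)$ is obtained by averaging each $A_j$ over singletons against a character of $\mathbb Z_{p_j}$. This character is nontrivial exactly when $j\in I$.

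Each average leaves a polynomial of degree at most $r$ in the remaining bits. It multiplies the supremum norm by at most 1 if $j\notin I$, and by at most $8r^2/p_j$ if $j\in I$, by Lemma 5. Hence

$$|\hat\varphi(\theta)|\le bT(8r^2)^{|I|}/d. \tag{5}$$

**The value.** Let $S=\sqrt T(3r)^J$ and $s\sim\mathcal D_S$. At most $2d/S$ nonzero frequencies with denominator $d$ satisfy $\|\theta\|<1/S$. Lemma 4 and (5) give

$$|\mathbb E\varphi(s)-\mathbb E\varphi(\tau+s)|\le2\!\!\sum_{0<\|\theta\|<1/S}\!\!|\hat\varphi(\theta)|\le\frac{4bT(1+8r^2)^J}{S}\le4bS.$$

Apply Lemma 3 with $X=\overline{u_s}$ and $X'=\overline{u_{\tau+s}}$. Each expected distance is at most $bS$, so $\mathrm{val}_{\Phi_r}\le6bS$. Since $(3r)^J\le2^w$, inequality (4) yields

$$\gamma(\Phi_r)\ge\frac{\sqrt T}{72\,b\,p\,(3r)^J}=\Omega\big(\sqrt L\;2^{-5w/2}\,b^{-3/2}\big).$$

The theorem follows because $b\le2\sqrt\Lambda+3$ and $w\ge\sqrt\Lambda$. □

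## 5 Lower Bound for Arbitrary Features

A feature map can be tailored to any single instance. We therefore construct a family of instances and show that every map of moderate dimension fails on one of them.

Fix an integer $k\ge2$, set

$$P=\lceil\Lambda^3\rceil,\quad J=\lceil8\Lambda^2\rceil,\quad A=P^k,\quad S=P^{k+1},\quad M=P^{2k+2},\quad h=\Big\lfloor\frac{\Lambda}{8k\log P}\Big\rfloor, \tag{6}$$

and assume $h\ge1$. The first $J+1$ primes are at most $P$. Also $2h\le P$, and both $hPM$ and $T:=(JM)^h$ are at most $P^{4kh}\le\sqrt L$.

### 5.1 Recursive Sequences

Take a complete $J$-ary tree of depth $h$. Label each node $v$ with one of the first $J+1$ primes, denoted $p_v$. The root has label 2, and the children of $v$ receive the $J$ primes other than $p_v$.

Let $G=\prod_{\ell}\mathbb Z_{p_\ell}$, where $\ell$ ranges over the leaves. Let $\mathbf 1_v\in G$ be the indicator of the leaves below $v$, and let $\mathbf 1$ be the all-ones element. For $g\in G$ and a leaf $\ell$, let $w_\ell(g)$ be the single letter $(\ell,g_\ell)$. For an internal node, define the concatenation

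$$w_v(g)=\prod_{i=1}^M\ \prod_{c\text{ child of }v}w_c(g+ip_v\mathbf 1).$$

We call the factor indexed by $i$ a *row*, and the factor indexed by $(i,c)$ a *block*. The word $w(g)$ at the root has length $T$. Its alphabet has at most $PJ^h\le L^{1/8}$ letters. Lemma 1 thus applies with $b\le\Lambda$, and $bT\le L$.

**Lemma 6 (Distances).** *For every $g\in G$:*

1. *Changing one coordinate of $g$ changes at most $T/J^h$ letters of $w(g)$.*
2. *If $v$ is internal of depth $d$ and $s\in\mathbb Z$, then $\mathrm{ed}(w(g),w(g+sp_v\mathbf 1_v))\le2|s|T/(MJ^d)$.*
3. *$\mathrm{LCS}(w(g),w(g+\mathbf 1))\le T/2$.*

*Proof.* The letters belonging to leaves below a node $v$ of depth $d$ form $M^d$ factors of the form $w_v(g+t\mathbf 1)$, of total length $T/J^d$. This gives part 1. Adding $sp_v\mathbf 1_v$ shifts the list of rows in each factor by $s$. That requires at most $2|s|$ row insertions and deletions per factor, which gives part 2.

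For part 3, put $\lambda_j=2\Lambda((1+1/J)^j-1)$. We show by induction on the height $j$ of $v$ that, for all $g$,

$$\mathrm{LCS}(w_v(g),w_v(g+t\mathbf 1))\le\lambda_j|w_v|\quad\text{if } p_v\nmid t\text{ and }|t|\le1+(h-j)P(M-1).$$

At a leaf the two letters differ. At an internal node, fix a common subsequence. It can match block $(i,c)$ only with blocks $(i',c)$ of the same child. List the matched pairs of blocks in order. From one pair to the next, either the first block advances or the row of the second block advances. There are thus at most $(J+1)M$ pairs of blocks. By monotonicity, they lie in at most $2M$ pairs of rows.

For rows $(i,i')$, the arguments of the blocks differ by $t'\mathbf 1$, where $t'=t+(i'-i)p_v$. This integer is nonzero because $p_v\nmid t$, and it obeys the size bound for height $j-1$. Since $|t'|\le L$, at most $\Lambda$ children have $p_c\mid t'$. The induction hypothesis applies to all other children. The common subsequence therefore has length at most

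$$\big((J+1)M\lambda_{j-1}+2M\Lambda\big)\frac{|w_v|}{JM}=\lambda_j|w_v|.$$

Finally, take $t=1$ at the root and use $\lambda_h\le4\Lambda h/J\le1/2$. □

### 5.2 Random Perturbation

For $\sigma\in\{0,1\}$, define a random element of $G$ by

$$E_\sigma=t\mathbf 1+\sum_{v\text{ internal, not the root}}s_vp_v\mathbf 1_v+\zeta.$$

All terms are independent. Each $s_v$ has law $\mathcal D_S$, and $t$ has law $\mathcal D_S$ conditioned on $t\equiv\sigma\pmod2$. Both parities have probability $1/2$, since $\kappa(1/2)=0$. Each coordinate of $\zeta$ is, independently, uniform with probability $1/A$ and zero otherwise.

Passing from $g+\sigma\mathbf 1$ to $g+E_\sigma$ shifts the root by $(t-\sigma)/2$ rows, which has expected absolute value at most $S$. Summing parts 1 and 2 of Lemma 6 over all nodes gives

$$\mathbb E\,\mathrm{ed}\big(w(g+\sigma\mathbf 1),w(g+E_\sigma)\big)\le\Big(\frac1A+\frac{2hS}M\Big)T\le\frac{2T}A. \tag{7}$$

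For a function $F$ on $G$, put $(\mathcal KF)(g)=\mathbb EF(g+E_0)-\mathbb EF(g+E_1)$. We equip $G$ with the uniform probability measure.

**Lemma 7 (Spectrum).** *The operator norm of $\mathcal K$ on $L^2(G)$ is at most $\delta:=2\exp(-k^h/A)$.*

*Proof.* The operator is diagonal in the characters $g\mapsto\mathbf e(\sum_\ell\xi_\ell g_\ell/p_\ell)$, where $0\le\xi_\ell<p_\ell$. Let $\theta_v=\sum_{\ell\text{ below }v}\xi_\ell/p_\ell\in\mathbb R$. The eigenvalue is

$$2\kappa(\theta_{\rm root}+\tfrac12)\cdot\!\!\prod_{v\text{ internal, not the root}}\!\!\kappa(p_v\theta_v)\cdot(1-1/A)^{|\{\ell:\,\xi_\ell\ne0\}|}. \tag{8}$$

Suppose it is nonzero. By Lemma 4 there are integers $a_v$ with $|\theta_v-a_v/p_v|<1/S$ for all $v$, where $a_{\rm root}$ is odd and $a_\ell=\xi_\ell$ at the leaves. Call $v$ *active* if $p_v\nmid a_v$. The root is active.

Suppose an active internal node $v$ has fewer than $k$ active children, and consider

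$$\rho=\frac{a_v}{p_v}-\sum_{c\text{ child of }v}\frac{a_c}{p_c}.$$

The primes are distinct, so $\rho$ is not an integer. Its reduced denominator is at most $P^k$, so $|\rho|\ge P^{-k}$. But $\theta_v=\sum_c\theta_c$ gives $|\rho|<(J+1)/S\le P^{-k}$, a contradiction.

Every active internal node thus has at least $k$ active children. At least $k^h$ leaves have $\xi_\ell\neq0$, and (8) gives the bound. □

**Theorem 2 (Arbitrary Features).** *Let $L$ be sufficiently large, let $k,m\ge2$, and define $P,h$ by (6). If $k^h\ge P^{2k}\ln(m+1)$, then $\gamma(L,m)\ge P^{k-1}$.*

*Proof.* The hypothesis forces $h\ge1$. Fix $\Phi$, and let $V$ be the span of the constants and the coordinates of $g\mapsto\Phi(\overline{w(g)})$. An orthonormal basis $(F_j)$ of $V$ has at most $m+1$ elements. By Lemma 7, the average of $\sum_j(\mathcal KF_j)(g)^2$ over $g$ is at most $(m+1)\delta^2$. Choose $g$ at which this bound holds. By Cauchy–Schwarz,

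$$|(\mathcal KF)(g)|\le\sqrt{m+1}\,\delta\,\|F\|_2\qquad\text{for every }F\in V. \tag{9}$$

Take $x=\overline{w(g)}$ and $y=\overline{w(g+\mathbf 1)}$. Lemmas 1 and 6 give $\mathrm{OPT}\ge T/2$. The certificate of Lemma 3 defines an element of $V$ of norm at most $bT$. Applying that lemma to $X=\overline{w(g+E_0)}$ and $X'=\overline{w(g+E_1)}$, and using (7) and (9), we obtain

$$\mathrm{val}_\Phi\le\frac{4bT}A+2bT\sqrt{m+1}\,e^{-k^h/A}\le\frac{6bT}A.$$

The last step uses $k^h/A\ge A\ln(m+1)\ge\frac12\ln(m+1)+\ln A$. Hence $\gamma(\Phi)\ge A/(12b)\ge P^{k-1}$. □

## 6 Matching Decompositions

### 6.1 Features from Protocols

Suppose Alice holds $x\in\mathcal Z_L$, Bob holds $z\in\mathcal Z_L$, and both know an integer $R\in[0,L]$. A public-coin protocol has *gap $\alpha$* if it accepts with probability at least $0.9$ when $\mathrm{ed}(x,z)\le R$, and at most $0.1$ when $\mathrm{ed}(x,z)>\alpha R$.

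**Lemma 8.** *If every $R$ admits a $K$-bit protocol with gap $\alpha$, then some map with $O(2^KL^2)$ features has $\gamma(\Phi)\le20(\alpha+1)$.*

*Proof.* As in [10], Hoeffding's inequality and a union bound over all $(x,z)$ give, for each $R$, a list of $O(L)$ coin outcomes on which the error is at most $0.2$. For each outcome, the accepted pairs form at most $2^K$ disjoint rectangles. Take as features the indicators of Bob's sides of all these rectangles. For fixed $x$, the acceptance frequency $a_R(x,z)$ is then linear in $\Phi(z)$.

Take an optimal solution of (2), with costs $c_n=\mathbb E_{\mu_n}\mathrm{ed}(x_n,z)$. Fix $n,n'$ and put $R=\lfloor10(c_n+c_{n'})\rfloor$. Suppose $\mathrm{ed}(x_n,x_{n'})>(\alpha+1)R$, which implies $R\le L$. Each of $\mu_n,\mu_{n'}$ puts mass at least $0.9$ within distance $R$ of its own sequence. The mean of $a_R(x_n,\cdot)$ is therefore at least $0.72$ under $\mu_n$ and at most $0.3$ under $\mu_{n'}$. This contradicts the constraint in (2).

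Hence $\mathrm{ed}(x_n,x_{n'})\le10(\alpha+1)(c_n+c_{n'})$ for all pairs. Using a random input sequence as consensus gives

$$\mathrm{OPT}\le\frac1N\sum_{n,n'}\mathrm{ed}(x_n,x_{n'})\le20(\alpha+1)\,\mathrm{val}_\Phi.\qquad\square$$

The case $R=0$ is an equality test and takes $O(1)$ bits. For $R\ge1$, Bob first sends $|z|$, and Alice rejects if the lengths differ by more than $R$. Otherwise both pad with zeros to a common length, which changes the distance by at most $R$. It thus suffices to treat equal lengths, at the price of $\Lambda+O(1)$ bits and of replacing $\alpha$ by $2\alpha+1$.

We use the theorem of Ostrovsky and Rabani [13]: *edit distance on $\{0,1\}^\ell$ embeds into $\ell_1$ with distortion $2^{O(\sqrt{\log\ell\log\log\ell})}$.* Parity hashing, as in [9], turns it into a test.

**Lemma 9 (Coarse Test).** *There is $D=2^{O(\sqrt H)}$ with the following property. For strings of equal length at most $L^2$ and any $\beta>0$, public-coin sketches of $O(\log(1/\epsilon))$ bits distinguish $\mathrm{ed}\le\beta/D$ ("close") from $\mathrm{ed}>\beta$ with error at most $\epsilon$.*

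*Proof.* Scale the embedding $\psi$ so that $\mathrm{ed}(u,v)/D_0\le\|\psi(u)-\psi(v)\|_1\le\mathrm{ed}(u,v)$. On each coordinate axis draw a Poisson process of rate $D_0/\beta$. Record the parity of the total number of points between 0 and the coordinates of $\psi(u)$. The bits of $u$ and $v$ differ with probability

$$\tfrac12\big(1-\exp(-2D_0\|\psi(u)-\psi(v)\|_1/\beta)\big).$$

With $D=10D_0$, this is at most $0.1$ in the first case and at least $0.4$ in the second. Repeat independently. □

### 6.2 A Recursive Protocol

Fix an integer $2\le h\le\Lambda$. Let $B=\lceil L^{1/h}\rceil$, and let both strings have length $T=B^h\le L^2$. We may assume $1\le R\le T$. Split $[T]$ recursively into $B$ equal intervals, giving a tree of depth $h$ with intervals $I_v$. Extend $x$ by zeros in both directions, and put

$$d_v(s)=\mathrm{ed}(z[I_v],x[I_v+s]).$$

All shifts $s,s'$ below range over the integers in $[-T,T]$.

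**Precision sampling.** For each non-root node $c$, draw independent exponential variables $X_{c,1},\dots,X_{c,\nu}$ of mean 1, where $\nu=O(h^2\log T)$ is odd. Define tolerances by $\beta_{\rm root}=R$ and $\beta_c=\beta_v\min_jX_{c,j}$ for each child $c$ of $v$. For a vector $a$ indexed by the children of $v$, put

$$\mathcal S_v(a)=\ln2\cdot\operatorname{median}_j\ \max_c\frac{a_c}{X_{c,j}}.$$

This map is monotone and positively homogeneous. Changing each $a_c$ by at most $\beta_c$ changes it by at most $\beta_v$. For fixed $a\ge0$, each maximum is distributed as $\sum_ca_c$ divided by an exponential variable of mean 1. By Hoeffding's inequality, we can choose $\nu$ so that

$$e^{-1/h}\sum_ca_c\le\mathcal S_v(a)\le e^{1/h}\sum_ca_c\quad\text{with probability at least }1-T^{-4}. \tag{10}$$

**Algorithm 1** Visit$(v)$, which gives Alice an estimate $F_v(s)$ for every $s$.

1. If $v$ is a leaf, Bob sends its letter. Return $F_v=d_v$.
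2. Bob sends the sketch of $z[I_v]$ from Lemma 9, with $\beta=\beta_v$ and $\epsilon=T^{-4}$. Alice tests it against every $x[I_v+s]$ and reports whether any test says "close".
3. If the test for some $s^*$ does, return $F_v(s)=\mathrm{ed}(x[I_v+s^*],x[I_v+s])$.
4. Otherwise $v$ is *opened*. Visit all its children and return
$$F_v(s)=\mathcal S_v\Big(\big(\min_{s'}\,[F_c(s')+2|s-s'|]\big)_c\Big).$$

The protocol visits the root and accepts if $F_{\rm root}(0)\le12BhR$. It stops and rejects if more than $400hD(\nu\log T)^h$ nodes are opened.

**Theorem 3 (Upper Bounds).** *We have $\gamma(L,L^4)\le2^{O(\sqrt H)}$. Moreover, for every integer $2\le h\le\Lambda$ there is a map with gap $O(hL^{1/h})$ whose number of features satisfies*

$$\log\log m\le\Lambda/h+O(\sqrt H+h\log\Lambda).$$

*Proof.* The first claim follows from Lemmas 8 and 9 with $K=\Lambda+O(1)$. The recursive protocol uses $BD\Lambda^{O(h)}$ bits. By Lemma 8, it remains to show that it has gap $36Bh$.

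An optimal alignment cuts $x$ into consecutive, possibly empty pieces, one for each letter of $z$, whose alignment costs sum to $\mathrm{ed}(x,z)$. Let $\varepsilon_v$ be the total cost of the letters in $I_v$. Let $s_v$ be the starting position of their first piece minus the starting position of $I_v$. Then

$$s_{\rm root}=0,\qquad \varepsilon_v=\sum_c\varepsilon_c,\qquad|s_c-s_v|\le\varepsilon_v,\qquad d_v(s_v)\le2\varepsilon_v.$$

For an internal node $v$ of height $j$, define the vector $a^v_c=(2+2B(j-1))\varepsilon_c+2\varepsilon_v$. Its sum is $(2+2Bj)\varepsilon_v$.

Draw the coins for all nodes in advance. With probability $1-O(T^{-2})$, all tests are correct and (10) holds for all the vectors $a^v$ and $(d_c(s))_c$. On this event we claim that, if the stopping rule is ignored, every visited node of height $j$ satisfies

$$F_v(s)\ge e^{-j/h}d_v(s)-\beta_v\ \text{ for all }s,\qquad F_v(s_v)\le e^{j/h}(2+2Bj)\varepsilon_v+\beta_v. \tag{11}$$

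If $v$ is not opened, then $|F_v-d_v|\le\beta_v$ and (11) follows. If $v$ is opened, use induction. Since $d_c(s)\le d_c(s')+2|s-s'|$, entry $c$ in step 4 is at least $e^{-(j-1)/h}d_c(s)-\beta_c$. The first inequality follows from the properties of $\mathcal S_v$ and $\sum_cd_c(s)\ge d_v(s)$. For $s=s_v$, choosing $s'=s_c$ shows that entry $c$ is at most $e^{(j-1)/h}a^v_c+\beta_c$. This gives the second inequality.

At the root, (11) gives $F_{\rm root}(0)\le12BhR$ when $\mathrm{ed}(x,z)\le R$, and $F_{\rm root}(0)>12BhR$ when $\mathrm{ed}(x,z)>36BhR$.

We finally bound the chance of stopping early when $\mathrm{ed}(x,z)\le R$. If the tests are correct, an opened node has $d_v(s_v)>\beta_v/D$, and so $\beta_v<2D\varepsilon_v$. The ratio $\beta_v/R$ is a product of at most $h$ independent exponential variables of rate $\nu$. For $q=1-1/\log T$, the $(-q)$-th moment of each is $\nu^q\,\Gamma(1-q)\le\nu\log T$. Therefore

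$$\Pr[\beta_v<2D\varepsilon_v]\le\Big(\frac{2D\varepsilon_v}R\Big)^q(\nu\log T)^h\le\frac{4D\varepsilon_v}R(\nu\log T)^h,$$

where the last step uses $R\le T$ and the integrality of $\varepsilon_v$. On each level the $\varepsilon_v$ sum to at most $R$. The expected number of internal nodes with $\beta_v<2D\varepsilon_v$ is thus at most $4hD(\nu\log T)^h$. Stopping early adds at most $0.01$ to the error. □

## 7 Integrality Gap Analysis

It remains to choose the parameters in Theorems 2 and 3.

**Corollary 1 (Optimal Integrality Gap).** *Fix $\eta\in(0,1/2)$. For sufficiently large $L$ and every $m\ge L^4$ with $\log\log m\le(\log L)^{1-\eta}$,*

$$\log\gamma(L,m)=\Theta\left(\frac{\log L\,\log\log L}{\sqrt{\log L\,\log\log L}+\log\log m}\right),$$

*where the constants depend only on $\eta$.*

*Proof.* Put $u=\log\log m$ and $U=\sqrt H+u$, so that $U\le2\Lambda^{1-\eta}$.

For the lower bound, let $c=\eta/256$ and $k=\lfloor c\Lambda/U\rfloor\ge\Lambda^{\eta/2}$. Since $\log P\le4\log\Lambda$, the depth in (6) satisfies $h\ge U/(64c\log\Lambda)$. Hence $h\log k\ge2U$. On the other hand,

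$$2k\log P\le8cH/U\le U\qquad\text{and}\qquad\log\ln(m+1)\le U.$$

Theorem 2 applies and gives $\log\gamma(L,m)\ge(k-1)\log P=\Omega(H/U)$.

For the upper bound, choose a large constant $C$ and then a constant $C'$ large relative to $C$. If $u\le C'\sqrt H$, the first part of Theorem 3 suffices. Otherwise apply its second part with $h=\lfloor u/(C\log\Lambda)\rfloor$. Then $\Lambda/h\le2CH/u$, and each of the terms $\Lambda/h$, $O(\sqrt H)$ and $O(h\log\Lambda)$ is at most $u/3$. The map therefore has at most $m$ features. The logarithm of its gap is $O(H/u+\log\Lambda)=O(H/U)$. □

Note that the lower bounds use only two distinct sequences, and they extend to every even $N$ by duplication. They limit the bound that a decomposition can certify in the worst case, and do not conflict with the good rounded alignments reported in [16]. The obstacle is the separation of the sequences from one another. If a subproblem may contain two sequences, the classical bound $\frac1{N-1}\sum_{n<n'}\mathrm{ed}(x_n,x_{n'})$ is within a factor 2 of $\mathrm{OPT}$ and needs no multipliers [6].

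Two questions remain open. We do not know whether the exponent $1/2$ in Theorem 1 is optimal, or whether the gaps of Theorem 3 can be attained with subproblems solvable in polynomial time.
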